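# ENTROPY, CAPACITY AND THE COST OF SEQUENTIAL CLASSIFICATION ON LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown state $s$ of a finite lattice $S$ is to be identified by experiments $e$ whose response has density $f$ if $e\le s$ and $g$ otherwise, the log-likelihood ratio having finite variance. Each observation costs one unit and a wrong decision costs $\ell\ge4$. For every lattice and every positive prior, we bound the risk of the suitably stopped Shannon entropy procedure by the prior entropy divided by the capacity of $(f,g)$, plus an explicit multiple of $\log\ell$, plus a remainder. The remainder is linear in the mean number of minimal elements not below $s$, and does not otherwise depend on the lattice or the prior. Suppose further that the lattice is distributive, that neighboring states have comparable prior probabilities, and that $\ell$ is at least of order $\log^2|S|$. Then the Bayes risk equals the sum of the two leading terms up to $O(d\log\log|S|)$, where $d$ is the mean number of covers, and the one-step procedure is optimal to that accuracy.

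KEY WORDS: lattice, cognitive diagnosis, group testing, sequential selection of experiments, Shannon entropy, channel capacity, Bayes risk.

## 1. Introduction: Background and Motivation.

In cognitive diagnosis, a student is described by a set of mastered skills, and a test item by the set of skills it requires. The answer tends to be right when the second set is contained in the first, although slips and guesses occur. When some skills are prerequisites of others, the possible sets of skills form a distributive lattice. Group testing has the same form. There the state is the set of non-defective objects, and a pool tends to test negative when it is contained in that set.

Tatsuoka and Ferguson (2003) placed these problems in a common Bayesian model and found the best exponential rate $v^*(s)$ at which the posterior probability of the true state $s$ can tend to one. They showed that on a lattice this rate is attained by simple one-step rules, among them the halving algorithm and the Shannon entropy procedure. Such rules have since been used in adaptive testing (see Cheng (2009)) and in pooled screening (Tatsuoka, Chen and Lu (2023)).

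The rules were proposed with small samples in mind, but a rate says nothing about the time needed to come near the true state. With thirty skills there may be a billion states, and that time may be much of the test. We therefore ask how many observations classification requires, and whether a rule that looks one step ahead needs many more.

Let $H$ be the entropy of the prior and $I^*$ the capacity of the pair of response distributions. Let $L$ be the prior mean of $1/v^*(s)$, let $d$ be the mean number of covers of $s$, and let $\ell$ be the loss for a wrong decision, in units of one observation. Assume that the log-likelihood ratio has finite variance. For distributive lattices, our answer is

$$\frac{H}{I^*}+L\log\ell. \tag{1}$$

For any positive prior and any $\ell\ge4$, the risk of the Shannon entropy procedure exceeds (1) by at most a constant times $d+1$. The constant depends only on the response distributions. Conversely, if neighboring states have comparable prior probabilities and $\ell$ is at least of order $\log^2|S|$, no procedure improves on (1) by more than a multiple of $d\log\log|S|$. The upper bound extends to all finite lattices, with $d$ replaced, in $L$ as well as in the remainder, by the mean number of minimal elements not below $s$.

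Formula (1) has the form found by Burnashev (1976) for transmission with feedback, where in effect every subset of the states is an available experiment. Naghshvar and Javidi (2013) give bounds of this type for general sequential designs, which coincide in certain search problems. A lattice offers only $|S|$ subsets, and at a given stage none of them need divide the posterior mass well. The main step below shows that the information lost in this way, summed over all stages that are not very unbalanced, is bounded independently of $H$.

For general finite models, the guarantees of Chen et al. (2015) and Gan, Jia and Li (2021) for greedy rules lose a factor of at least $\log|S|$. Sharper results concern particular lattices. On a chain the problem is noisy binary search; see Burnashev and Zigangirov (1974), Ben-Or and Hassidim (2008), and Dereniowski, Łukasiewicz and Uznański (2021). For group testing, the closest results are those of Scarlett (2019), Teo and Scarlett (2022), and Nikpey, Sarkar and Saeedi Bidokhti (2024), discussed in Example 3.1. Without noise, Linial and Saks (1985) showed that a number of experiments of order $\log|S|$ suffices on a distributive lattice.

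Section 2 describes the model. Section 3 gives the upper bound for a class of one-step rules. Section 4 gives the lower bound, and also shows that on any fixed lattice these rules stay within a bounded distance of the Bayes risk as $\ell\to\infty$. The proofs are collected in the Appendix.

## 2. The Lattice Model and Its Risk.

Let $S$ be a finite lattice with at least two elements, bottom $\hat0$ and top $\hat1$. Write $\uparrow i=\{t:i\le t\}$, and let $C_t$ be the set of covers of $t$. The true state $s$ is drawn from a prior $\pi_0$ that is positive on $S$. Probabilities and expectations include this draw.

The experiments are the elements $e\ne\hat0$, and each may be repeated. Given $s$ and the past, the response to $e$ has density $f$ if $e\le s$ and density $g$ otherwise. We say that $e$ *separates* two states if $\uparrow e$ contains exactly one of them.

**Assumption.** *The distributions $f$ and $g$ are distinct, and $\log(f/g)$ has a finite second moment under each of them.*

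This is in force throughout. It covers normal responses, and Bernoulli responses with parameters in $(0,1)$. It makes $f$ and $g$ mutually absolutely continuous, so posterior probabilities remain positive. Write $K_f=K(f,g)$ and $K_g=K(g,f)$ for the Kullback-Leibler numbers.

Let $\mathcal F_n$ be the history of the first $n$ observations, any randomization being included in $\mathcal F_0$. Let $\pi_n$ be the posterior and put $m_n(e)=\pi_n(\uparrow e)$. At *stage* $n\ge0$ an experiment $e_{n+1}$ is chosen, and we write $M_n=m_n(e_{n+1})$. A procedure that stops after $\tau$ observations and decides on $\hat s$ has risk

$$r=E\tau+\ell\,P(\hat s\ne s). \tag{2}$$

The infimum of (2) over all procedures is the Bayes risk $r^*$.

Let $H$ be the entropy of $\pi_0$, using natural logarithms. With $f_x=xf+(1-x)g$, define

$$I(x)=xK(f,f_x)+(1-x)K(g,f_x),\qquad I^*=\max_{0\le x\le1}I(x). \tag{3}$$

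The function $I$ is strictly concave and is smooth on $(0,1)$. Put $\langle x\rangle=\min(x,1-x)$. Concavity and the identities $I(x)=xK_f-K(f_x,g)=(1-x)K_g-K(f_x,f)$ give

$$2I(1/2)\langle x\rangle\le I(x)\le\max(K_f,K_g)\langle x\rangle. \tag{4}$$

The conditional expected decrease of the posterior entropy at stage $n$ is $I(M_n)$. Hence, for any selection rule,

$$E\sum_n I(M_n)\le H. \tag{5}$$

Put $d=E|C_s|$. By Theorem 3.1 of Tatsuoka and Ferguson (2003), the prior mean of $1/v^*(s)$ is

$$L=\frac{d}{K_g}+\frac{1-\pi_0(\hat0)}{K_f}. \tag{6}$$

We also use their observation that an experiment separates a state from at most one of its covers. This holds because the meet of two distinct covers is the state itself.

**Definition.** *The border $D_t$ of a state $t$ is the set of minimal elements of $\{j:j\not\le t\}$. The mean border size is $b=E|D_s|$.*

For a student, the border consists of the easiest items that he or she is not equipped to answer. It is the negative border of Mannila and Toivonen (1997). Let $B_j=\{t:j\in D_t\}$, so that $b=\sum_j\pi_0(B_j)$.

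**Lemma 2.1.** (i) *If $c\not\le a$, then some $j\in D_a$ satisfies $j\le c$.*

(ii) *$B_j$ is disjoint from $\uparrow j$. If $j\in D_a$, then*

$$\pi_n(B_j)\ge m_n(a)-m_n(a\vee j). \tag{7}$$

(iii) *$|C_a|\le|D_a|$, with equality if $S$ is distributive. In that case $b=d$.*

By (7), a gap among the available masses forces one of the sets $B_j$ to have large posterior probability. These probabilities are martingales with total mean $b$, which limits how often gaps can occur.

## 3. Experiment Selection Procedures in Finite Samples.

Let $\mathcal U$ be the class of rules that choose $e_{n+1}$ to maximize $U(m_n(e))$, with ties broken in any way. Here $U$ is continuous, strictly increasing on $[0,\theta]$ and strictly decreasing on $[\theta,1]$ for some $0<\theta<1$. We also require $U(x)/\langle x\rangle$ to lie between two positive constants. This is the class of Tatsuoka and Ferguson (2003), with the unimodality used in their proofs made explicit.

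The halving algorithm has $U(x)=\langle x\rangle$. The Shannon entropy procedure $Sh$ has $U=I$, and belongs to $\mathcal U$ by (4).

We stop when every experiment has mass close to 0 or 1, namely at

$$N=\min\{n:\langle m_n(e)\rangle\le1/\ell\text{ for all }e\}, \tag{8}$$

and decide on a state of largest posterior probability. The resulting risk is denoted by $r_U$, or $r_{Sh}$.

**Theorem 3.1.** *For each rule in $\mathcal U$ there is a constant $A$, depending only on $f$, $g$ and $U$, with the following property. For every finite lattice, every positive prior and every $\ell\ge4$, the probability of error is at most $(2b+1)/\ell$, and*

$$EN\le\frac{H}{I(\theta)}+\Big(\frac{b}{K_g}+\frac{1-\pi_0(\hat0)}{K_f}\Big)\log\ell+A(b+1)\Big\{1+|I'(\theta)|\log\Big(1+\frac{H}{b+1}\Big)\Big\}. \tag{9}$$

*In particular, with $A$ depending only on $f$ and $g$,*

$$r_{Sh}\le\frac{H}{I^*}+\Big(\frac{b}{K_g}+\frac{1-\pi_0(\hat0)}{K_f}\Big)\log\ell+A(b+1). \tag{10}$$

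**Remarks.**

1. The halving algorithm also satisfies (10) whenever $I$ is maximized at $1/2$, as it is for symmetric noise.

2. It is common to stop when some state reaches posterior probability $1-\delta$, where $\delta\le1/2$. The proof shows that this happens no later than $N$ if $\ell=(1+\max_t|C_t|)/\delta$. So (9) applies to that stopping rule too.

3. The proof uses only two properties of the selection rule.

   (P1) If $M_n<\theta$, then $m_n(i)\ge\theta$ for all $i<e_{n+1}$. If $M_n>\theta$, then $m_n(c)\le\theta$ for all $c>e_{n+1}$.

   (P2) For some constant $\kappa\ge1$, we have $\langle m_n(i)\rangle\le\kappa\langle M_n\rangle$ for all $i\in S$.

   For rules in $\mathcal U$, (P1) holds because $U$ is unimodal and $m_n$ is strictly decreasing on $S$. Property (P2) follows from the bounds on $U(x)/\langle x\rangle$.

**Example 3.1.** In group testing, $b$ is the expected number $k$ of defectives. Take $\ell=(2k+1)/\delta$ with $\delta\le1/4$. For any positive prior, however dependent, $Sh$ errs with probability at most $\delta$ and

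$$EN\le\frac{H}{I^*}+\Big(\frac{k}{K_g}+\frac1{K_f}\Big)\log\frac{2k+1}{\delta}+A(k+1).$$

For $k$ defectives among $n$ objects with symmetric Bernoulli noise, Scarlett (2019) and Teo and Scarlett (2022) construct multistage schemes that use $(1+o(1))\{k\log(n/k)/I^*+k\log k/K_g\}$ tests. Nikpey, Sarkar and Saeedi Bidokhti (2024) treat dependent priors by a greedy scheme, with bounds in terms of $H$ and $k$, and handle symmetric noise by repeating tests. The bound above has the constants of the former work and allows the dependence of the latter, for the unmodified one-step rule.

**Example 3.2.** On general lattices, $b$ cannot be replaced by $d$ in (10), whatever procedure is used. Let $S$ consist of $\hat0$, $\hat1$ and $q$ incomparable atoms, with the uniform prior and $\ell=q^2$. Then $H=\log(q+2)$, $d<2$ and $b=q^2/(q+2)$.

Even with error-free responses, the $i$th atom to be tried costs at least $i$ observations when it is true. All but one of the atoms never tried are misclassified. So $r^*$ is at least of order $q$, whereas (10) with $d$ in place of $b$ would be of order $\log q$.

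## 4. The Optimal Risk.

A single observation might help to locate the true state and also to separate it from a neighbor. It is therefore not evident that the two terms of (1) must be added. The next theorem shows that on a distributive lattice little can be saved by such overlap.

**Definition.** *A prior is $\lambda$-regular if $|\log(\pi_0(c)/\pi_0(t))|\le\lambda$ whenever $c$ covers $t$.*

The uniform prior is $0$-regular. Independent skills, with probabilities of mastery bounded away from 0 and 1, give a $\lambda$ that does not depend on the number of skills. Put $h=1+\log|S|$.

**Theorem 4.1.** *There are constants $A$ and $A_0$, depending only on $f$, $g$ and $\lambda$, such that for every finite distributive lattice, every $\lambda$-regular prior and every $\ell\ge A_0h^2$,*

$$\frac{H}{I^*}+L\log\ell-Ad\log h\ \le\ r^*\ \le\ r_{Sh}\ \le\ \frac{H}{I^*}+L\log\ell+Ad. \tag{11}$$

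*Moreover,*

$$\frac{r_{Sh}}{r^*}\le\min\Big\{1+\frac{Ad\log h}{H+d\log\ell},\ \ 2+\frac{A}{\log\ell}\Big\}. \tag{12}$$

Fix $f$, $g$ and $\lambda$, and consider any sequence of problems satisfying these conditions. By (12), $r_{Sh}/r^*\to1$ if either $\log\ell/\log h\to\infty$ or $H/(d\log h)\to\infty$. The lattices may grow at any speed and have any prerequisite structure.

**Example 4.1.** Suppose there are $k$ skills, each with $q$ ordered levels, and the prior is uniform. Then $h=1+k\log q$. Uniformly in $k$, $q$ and $\ell\ge A_0h^2$, both $r^*$ and $r_{Sh}$ equal

$$\frac{k\log q}{I^*}+\Big(\frac{k(1-1/q)}{K_g}+\frac{1-q^{-k}}{K_f}\Big)\log\ell+O(k\log h).$$

We do not know whether the factor $\log h$ is needed in the bound on $r_{Sh}-r^*$. Some loss is to be expected: Ferguson and Tatsuoka (2004) show by example that rules with the optimal rate need not be exactly optimal.

If $S$ is not distributive, the coefficient of $\log\ell$ in (9) can exceed $L$. It can be lowered to $L$ if the remainder is allowed to depend on the lattice and the prior.

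**Theorem 4.2.** *Fix a finite lattice, a positive prior and a rule in $\mathcal U$. As $\ell\to\infty$, both $r_U$ and $r^*$ equal $L\log\ell+O(1)$.*

Thus these rules have bounded regret. Efficiency of this order was studied for other sequential design procedures by Keener (1984) and Lalley and Lorden (1986).

## Appendix. Proofs.

The letter $A$ denotes a constant that may change from line to line. It depends only on $f$ and $g$ and, where they occur, on $U$ and $\lambda$. The use of concave functions of the posterior to measure progress goes back to DeGroot (1962).

**Proof of Lemma 2.1.** For (i), take $j$ minimal subject to $j\le c$ and $j\not\le a$.

The first claim of (ii) is immediate. Let $j\in D_a$, $t\ge a$ and $t\not\ge a\vee j$. Then $j\not\le t$, while every $i<j$ satisfies $i\le a\le t$. So $t\in B_j$, which gives (7).

By (i), each cover of $a$ equals $a\vee j$ for some $j\in D_a$. Hence $|C_a|\le|D_a|$. A finite distributive lattice is the lattice of down-sets of a finite poset $\mathcal P$, ordered by inclusion (Birkhoff's theorem; see Davey and Priestley (1990)). In this representation, both $C_a$ and $D_a$ correspond one-to-one to the minimal elements of $\mathcal P\setminus a$. ∎

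Two propositions are needed for Theorem 3.1. Both hold for any selection rule.

**Proposition 1.** *Let $B$ and $B'$ be disjoint nonempty subsets of $S$, and let $z_n=\log(\pi_n(B)/\pi_n(B'))$. Let $\chi_n$ be the indicator that $e_{n+1}$ has response density $g$ throughout $B$ and $f$ throughout $B'$. Then for $u\le v$,*

$$E\sum_n\pi_n(B)\,\chi_n\,1\{u\le z_n\le v\}\le\pi_0(B)\Big(\frac{v-u}{K_g}+A\Big). \tag{13}$$

*The same holds with $f$ and $g$ interchanged.*

**Proof.** Let $E^B$ denote expectation given $s\in B$. The left side of (13) is $\pi_0(B)\,\nu[u,v]$, where

$$\nu[u,v]=E^B\sum_n\chi_n1\{u\le z_n\le v\}.$$

Given $s\in B$, the sequence $\exp(-z_n)$ is a martingale. When $\chi_n=1$, the increment of $z_n$ is distributed as $Y=\log(g(X)/f(X))$, with $X$ drawn from $g$. Put $\rho(t)=E(Y-t)_+$. By the Assumption, $\sum_{k\ge0}\rho(k)<\infty$.

For $v'\ge v$, define $\varphi(z)=u$ for $z<u$, $\varphi(z)=z$ on $[u,v']$, and $\varphi(z)=v'+1-\exp(v'-z)$ for $z>v'$. This is a convex function of $\exp(-z)$. So $\varphi(z_n)$ is a submartingale with values in $[u,v'+1]$.

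Since $\varphi(z)\ge\min(z,v')$, its conditional expected increment is at least $K_g-\rho(v'-z_n)$ when $\chi_n=1$ and $z_n\in[u,v]$. The expected increments sum to at most $v'+1-u$.

First take $v'=v+t_0$, where $\rho(t_0)\le K_g/2$. This shows that $\nu$ is at most $A'=2(t_0+2)/K_g$ on every interval of length one. Now take $v'=v$, and group the terms involving $\rho$ by the integer part of $v-z_n$. We obtain

$$K_g\,\nu[u,v]\le v-u+1+A'\sum_{k\ge0}\rho(k).\qquad∎$$

We shall apply this to runs. Take a class of stages, membership of stage $n$ being determined by $\mathcal F_n$. List these stages in order, and cut the list wherever the experiment changes. The pieces are the *runs*, and each begins at a stopping time.

Suppose that throughout the class $M_n\ge\theta$ and $\log(M_n/(1-M_n))$ lies in a fixed interval of length at most $A$. If a run begins at time $T$ with experiment $a$, apply Proposition 1 with $f$ and $g$ interchanged, prior $\pi_T$, $B={\uparrow a}$ and $B'=S\setminus B$. Since $\pi_n(B)\ge\theta$ during the run,

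$$E(\text{length of the run}\mid\mathcal F_T)\le A. \tag{14}$$

**Proposition 2.** *Count crossings over non-overlapping time intervals, and sum the counts over the martingales $\pi_n(B_j)$, $j\in S$.*

(i) *For $0<\eta<1$, the expected number of crossings of $[\eta/2,\eta]$, in either direction, is at most $4b/\eta$.*

(ii) *For $0<p\le1/4$, the expected number of downward crossings of $[1/2,1-p]$ is at most $8pb$.*

**Proof.** Put $q=\pi_0(B_j)$, and use the maximal inequality for nonnegative martingales.

The martingale reaches $[\eta,1]$ with probability at most $q/\eta$. From $[0,\eta/2]$ it returns with probability at most $1/2$. So it arrives at most $2q/\eta$ times on average, and each arrival accounts for at most two crossings.

It reaches $[1-p,1]$ with probability at most $2q$. From there it falls to $[0,1/2]$ with probability at most $2p$. So the mean number of such falls is at most $2q\sum_{i\ge1}(2p)^i\le8pq$. Now sum over $j$. ∎

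**Proof of Theorem 3.1.** Let $\gamma_0=\langle\theta\rangle/(4(\kappa+1))$. Call a stage $n<N$ *low* if $M_n\le\gamma_0$, *high* if $M_n\ge1-\gamma_0$, and *middle* otherwise. By (P2) and (8), $\langle M_n\rangle>1/(\kappa\ell)$ for $n<N$.

We may count only stages before a fixed time, so that all counts are finite, and then use monotone convergence. Put $W_n=\sum_j\pi_n(B_j)$. This is a bounded martingale with mean $b$.

*Low stages.* Write $e=e_{n+1}$. By (P1) and (P2), every $i<e$ has $m_n(i)\ge1-\kappa M_n$. Let $a$ be covered by $e$. If some $i<e$ were not below $a$, then $e=a\vee i$, and so $M_n\ge1-2\kappa M_n$. This is impossible at a low stage. Hence $e\in D_a$, and (7) gives $\pi_n(B_e)\ge1-(\kappa+1)M_n$.

With $z_n=\log(\pi_n(B_e)/M_n)$, it follows that

$$0\le z_n\le\log(\kappa\ell),\qquad 1\le\pi_n(B_e)\{1+(\kappa+1)\exp(-z_n)\}.$$

Apply Proposition 1 with $B=B_e$ and $B'={\uparrow e}$. Use the whole interval for the first term in braces, and unit intervals for the second. Summing over $e$,

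$$E(\text{number of low stages})\le\frac{b\log\ell}{K_g}+Ab. \tag{15}$$

*High stages.* Write $a=e_{n+1}$, and use

$$1\le\pi_n(a)1\{\pi_n(a)\ge1/2\}+2(1-\pi_n(a)). \tag{16}$$

When $\pi_n(a)\ge1/2$, the quantity $\log(\pi_n(a)/(1-M_n))$ lies in $[0,\log(\kappa\ell)]$. Apply Proposition 1 with $f$ and $g$ interchanged, $B=\{a\}$ and $B'=S\setminus{\uparrow a}$, and sum over $a\ne\hat0$. The first term of (16) then contributes at most $(1-\pi_0(\hat0))\log\ell/K_f+A$.

For the second term, fix $\gamma=2^{-k}\gamma_0$ with $k\ge0$, and consider the high stages with $\gamma/2<1-M_n\le\gamma$. At these stages, (P1) and (P2) give $m_n(c)\le\kappa\gamma$ for all $c>a$. Therefore

$$1-\pi_n(a)\le\gamma(1+\kappa|C_a|),\qquad\pi_n(B_j)\ge1-(\kappa+1)\gamma\quad\text{for }j\in D_a. \tag{17}$$

Divide these stages into runs. If the first run begins at $T$ with experiment $a$, then $|C_a|\le|D_a|\le2W_T$ by (17). Also $E(W_T;T<\infty)\le b$. By (14) and (17), the expected sum of $1-\pi_n(a)$ over the first run is at most $A\gamma(b+1)$.

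Let $R$ be the number of later runs. Suppose a run of $a$ is followed by a run of $a'$. There are two cases.

If $a'\not\le a$, choose $j\in D_a$ with $j\le a'$. Between the two runs, $\pi_n(B_j)$ falls from at least $1-(\kappa+1)\gamma$ to at most $\gamma$, because $B_j$ is disjoint from $\uparrow a'$. Such changes are counted by Proposition 2(ii).

If $a'<a$, then $m_n(a)\le\kappa\gamma$ when the new run begins. So the martingale $1-m_n(a)$, which was at most $\gamma$ when the run of $a$ began, has reached $1/2$. Given the history at the beginning of the run of $a$, this has probability at most $2\gamma$.

Combining the two cases,

$$ER\le8(\kappa+1)\gamma b+2\gamma(1+ER).$$

Since $\gamma\le1/16$, this gives $ER\le A\gamma(b+1)$. By (14), the later runs contain at most $A\gamma(b+1)$ stages on average. Summing over $k$,

$$E(\text{number of high stages})\le\frac{(1-\pi_0(\hat0))\log\ell}{K_f}+A(b+1). \tag{18}$$

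*Middle stages.* Let $Z$ be their number, and let $Z(\eta)$ be the number with $|M_n-\theta|\ge\eta$. We claim that

$$EZ(\eta)\le A(b+1)/\eta,\qquad0<\eta<1. \tag{19}$$

Call a stage counted by $Z(\eta)$ *productive* if $\pi_n(B_j)\ge\eta/2$ for some $j\le e_{n+1}$. Let $\psi(x)=\min\{2x/\eta,(2x/\eta)^{1/2}\}$. This function is concave, so each $\psi(\pi_n(B_j))$ is a nonnegative supermartingale. Their initial values sum to at most $2b/\eta$.

At a productive stage, the response density is $g$ throughout the corresponding $B_j$. So $\pi_n(B_j)$ is multiplied by $g(X)/f_{M_n}(X)$, where $X$ has conditional density $f_{M_n}$. Hence

$$E\{\psi(\pi_{n+1}(B_j))\mid\mathcal F_n\}\le\psi(\pi_n(B_j))\int\sqrt{g\,f_{M_n}}\le(1-c_0)\,\psi(\pi_n(B_j)).$$

Here $c_0=1-\max_{\gamma_0\le x\le1}\int\sqrt{g f_x}$ is positive. Since $\psi(\pi_n(B_j))\ge1$, the expected decrease is at least $c_0$. So there are at most $2b/(c_0\eta)$ productive stages on average.

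Every middle stage with $M_n\le\theta-\eta$ is productive. Indeed, let $a$ be covered by $e_{n+1}$, and choose $j\in D_a$ with $j\le e_{n+1}$. Then $a\vee j=e_{n+1}$, so (P1) and (7) give $\pi_n(B_j)\ge\eta$.

The remaining stages counted by $Z(\eta)$ have $M_n\ge\theta+\eta$ and are not productive. With $a=e_{n+1}$, they satisfy

$$\pi_n(B_j)\ge\eta\quad\text{for }j\in D_a,\qquad\pi_n(B_j)<\eta/2\quad\text{for }j\le a,$$

the first by (P1) and (7). Divide these stages into runs. If successive runs use $a$ and $a'$, then one of the two is not below the other. By Lemma 2.1(i), some $j$ lies in the border of one and below the other. So $\pi_n(B_j)$ crosses $[\eta/2,\eta]$ between the runs. By Proposition 2(i), there are at most $1+4b/\eta$ runs on average. Now (14) proves (19).

For $\gamma_0\le x\le1-\gamma_0$, Taylor's formula gives

$$I(\theta)\le I(x)+|I'(\theta)|\,|x-\theta|+A(x-\theta)^2.$$

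Summing over the middle stages and using (5),

$$I(\theta)\,EZ\le H+|I'(\theta)|\int_0^1EZ(\eta)\,d\eta+A\int_0^1\eta\,EZ(\eta)\,d\eta.$$

The last integral is at most $A(b+1)$ by (19). Also $EZ(\eta)\le EZ\le AH$ by (4) and (5). So the first integral is at most

$$A\int_0^1\min\Big\{H,\frac{b+1}{\eta}\Big\}\,d\eta\le A(b+1)\Big\{1+\log\Big(1+\frac H{b+1}\Big)\Big\}.$$

Together with (15) and (18), this proves (9). In particular, $N$ is finite a.s.

*The error.* The set $\{i:m_N(i)\ge1-1/\ell\}$ contains $\hat0$. It is closed under joins, by (8) and because $1-2/\ell>1/\ell$. Let $a$ be its greatest element. Every $c>a$ has $m_N(c)\le1/\ell$, so

$$1-\pi_N(a)\le(1+|C_a|)/\ell.$$

This proves Remark 2. By (7), $\pi_N(B_j)\ge1/2$ for $j\in D_a$, and so $|C_a|\le2W_N$. Taking expectations bounds the probability of error by $(2b+1)/\ell$. Finally, $Sh$ has $I(\theta)=I^*$ and $I'(\theta)=0$, which gives (10). ∎

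For the lower bounds, consider any procedure with $E\tau<\infty$ and error probability $\alpha$. Let

$$\Lambda(t)=\log\frac{\pi_\tau(s)}{\pi_\tau(t)}-\log\frac{\pi_0(s)}{\pi_0(t)}$$

be the final log-likelihood ratio of the true state against $t$. When $s\ne\hat0$, let $s^*$ be a state covered by $s$, possibly depending on the data. Put

$$J=\frac1{K_g}E\sum_{c\in C_s}\Lambda(c)+\frac1{K_f}E\{\Lambda(s^*);s\ne\hat0\}.$$

The next bound is a form of the usual information inequality (cf. Chernoff (1959)) that allows this dependence.

**Proposition 3.** *Suppose the prior is $\lambda$-regular and no state has more than $w$ covers. Then for $y\ge1$,*

$$J\ge L\log y-\alpha\Big(\frac1{K_f}+\frac1{K_g}\Big)(w\log y+y)-A(d+1). \tag{20}$$

**Proof.** Write $t\sim s$ if one of the two states covers the other. By regularity, the mean number of such neighbors of $s$ is at most $(1+\exp\lambda)d$. Let $\xi=y$ if $\hat s=s$, and $\xi=1$ otherwise. Since $\log x\le x$,

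$$\Lambda(t)\ge\log\xi-\xi\frac{\pi_\tau(t)}{\pi_\tau(s)}-\lambda\qquad\text{for }t\sim s.$$

Conditioning on $\mathcal F_\tau$, and using $E\pi_\tau=\pi_0$, gives

$$E\Big\{\xi\sum_{t\sim s}\frac{\pi_\tau(t)}{\pi_\tau(s)}\Big\}\le yE\{1-\pi_\tau(\hat s)\}+E\sum_{i\in S}\sum_{t\sim i}\pi_\tau(t)\le y\alpha+(1+\exp\lambda)d.$$

Moreover, $E(|C_s|\log\xi)\ge(d-w\alpha)\log y$ and $E(\log\xi;s\ne\hat0)\ge(1-\pi_0(\hat0)-\alpha)\log y$. These inequalities give (20). ∎

**Proof of Theorem 4.1.** Regularity gives $d\ge1-\pi_0(\hat1)\ge1/(1+\exp\lambda)$, so $d+1\le Ad$. Since $b=d$, the upper bound in (11) is (10).

Represent $S$ as the lattice of down-sets of a poset $\mathcal P$, and let $w$ be the size of the largest antichain of $\mathcal P$. Then $2^w\le|S|$, so $w\le2h$. A down-set has at most $w$ maximal elements and at most $w$ covers.

Put $A_1=4+1/I^*+3/K_f+3/K_g$, take $A_0\ge A_1$, and let $y=\ell/A_1$. Then $y\ge h^2$, so $w\log y\le2y$ and $h\le y$. Thus (20) yields

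$$J+\alpha\ell\ge L\log\ell+\frac{\alpha h}{I^*}-Ad. \tag{21}$$

Let $V$ be the number of stages $n<\tau$ that separate $s$ from one of its covers. Each separates $s$ from exactly one cover and has response density $g$. By Wald's identity,

$$E\sum_{c\in C_s}\Lambda(c)=K_g\,EV. \tag{22}$$

We shall show that the observations which separate $s$ from its neighbors supply little of the entropy. Gu and Xu (2023) likewise count comparisons of neighbors separately in noisy sorting. Here we use an observer who sees the data and receives additional information, but has no influence on the procedure.

*The observer.* For $x\in\mathcal P$, let $F_x^+$ be the event that $x$ is minimal in $\mathcal P\setminus s$, and $F_x^-$ the event that $x$ is maximal in $s$. The number of these events that occur is the number of neighbors of $s$, whose mean is at most $Ad$.

Fix $0<p<1$. The observer is first told the number of maximal elements of $s$. Then, at time 0 and after each response, the observer asks questions as follows. As long as some event $F_x^\pm$ not yet asked about has conditional probability at least $p$, given all that the observer knows, the observer is told whether the first such event, in a fixed order, occurs.

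Let $T$ be the first time by which every $F_x^-$ that occurs has been asked about, with $T=\infty$ if there is no such time up to $\tau$. From time $T$ on, the observer knows $s$.

Call a stage $n<\tau$ *dead* if $n\ge T$, or if the observer has been told that $F_x^+$ occurs for some $x\in e_{n+1}$. Call it *live* otherwise, and let $Q$ be the number of live stages.

At a dead stage the observer knows the response density in advance, and so learns nothing from the response. A live stage reduces the observer's entropy by at most $I^*$ on average. A question about an event of conditional probability $q\ge p$ reduces it on average by

$$-q\log q-(1-q)\log(1-q)\le q\{1+\log(1/p)\}.$$

The expected sum of $q$ over all questions is the expected number of affirmative answers, which is at most $Ad$. By Fano's inequality, the expected entropy at time $\tau$ is at most $\log2+\alpha h$. Hence

$$I^*EQ\ge H-\log2-\alpha h-\log(w+1)-Ad\{1+\log(1/p)\}. \tag{23}$$

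*Counting dead stages.* Call a live stage *lucky* if, for some maximal element $x$ of $e_{n+1}$, one of the events $F_x^\pm$ occurs and has not yet been asked about. Let $G$ be the number of lucky stages. An event not yet asked about has conditional probability less than $p$, so

$$EG\le2wp\,EQ. \tag{24}$$

At a stage counted by $V$, we have $e_{n+1}\setminus s=\{x\}$, where $F_x^+$ occurs and $x$ is maximal in $e_{n+1}$. Such a stage is therefore dead or lucky.

For $s\ne\hat0$, let $x^*$ be the first maximal element of $s$, in a fixed order, for which $F_{x^*}^-$ has not been asked about at any time $n<\min(T,\tau)$. Put $s^*=s\setminus\{x^*\}$. An experiment $e$ separates $s$ from $s^*$ exactly when $x^*\in e\subseteq s$, and $x^*$ is then maximal in $e$.

Every such stage before $T$ is live, because $e\subseteq s$, and is therefore lucky. Its contribution to $\Lambda(s^*)$ is at most $|\log(f/g)|$, evaluated at the response. The event that stage $n$ is lucky and $e_{n+1}\subseteq s$ is determined by $s$ and $\mathcal F_n$. So these stages contribute at most $A_2EG$ in expectation, where $A_2=\int f|\log(f/g)|$.

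Let $V'$ be the number of stages $n$ with $T\le n<\tau$ that separate $s$ from $s^*$. At these stages, $x^*$ is already determined by $s$ and $\mathcal F_n$. By Wald's identity they contribute $K_fEV'$. Thus

$$E\{\Lambda(s^*);s\ne\hat0\}\le K_fEV'+A_2EG. \tag{25}$$

The stages counted by $V'$ are dead, and none of them is counted by $V$. Hence $\tau\ge Q+(V-G)+V'$. Put $A_3=1+A_2/K_f$ and $p=1/(2A_3wh)$. By (22), (24) and (25),

$$E\tau\ge EQ-A_3EG+J\ge(1-1/h)EQ+J.$$

Now use (23), noting that $H\le h$ and $1+\log(1/p)\le A\log h$. This gives

$$E\tau\ge\frac{H-\alpha h}{I^*}+J-Ad\log h.$$

Adding $\alpha\ell$ and using (21) proves the lower bound in (11).

*The ratio.* If instead $s^*$ is a fixed function of $s$, then Wald's identity gives $E\tau\ge J$. Indeed, the stages that separate $s$ from $s^*$ are distinct from those counted by $V$. Also $I^*E\tau\ge H-\log2-\alpha h$, by Fano's inequality. With (21) and $\ell\ge h/I^*$, these give

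$$r^*\ge\max\Big\{L\log\ell-Ad,\ \frac{H-\log2}{I^*}\Big\}. \tag{26}$$

Therefore $r_{Sh}\le2r^*+Ad$. The constant in (26) does not depend on $A_0$. For large enough $A_0$, (26) thus implies $r^*\ge(H+d\log\ell)/A$. Together with (11), this proves (12). ∎

**Proof of Theorem 4.2.** Constants may now depend on the lattice and the prior. Any positive prior is $\lambda$-regular for some $\lambda$. For fixed $s^*$, the inequality $E\tau\ge J$ holds on every lattice. Taking $w=|S|$ and $y=\ell/A_1$ in (20) then gives $r^*\ge L\log\ell-O(1)$ for large $\ell$.

For the upper bound, it suffices to replace the right side of (15) by $d\log\ell/K_g+O(1)$. At a low stage, (P2) shows that the set $\{i:m_n(i)\ge1-\kappa M_n\}$ is closed under joins. Let $a$ be its greatest element. Then $e=e_{n+1}\not\le a$, and every state other than $a$ has posterior probability at most $\kappa M_n$.

By (4) and (5), the expected sum of $M_n$ over low stages is $O(1)$. In view of (16), we need only bound, for each $a$, the expected sum of $\pi_n(a)$ over the low stages that have this greatest element and satisfy $\pi_n(a)\ge1/2$. Let $t$ be a most probable state in $\uparrow e$, so that $\pi_n(t)\ge M_n/|S|$.

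Suppose first that $e\le c\le t$ for some cover $c$ of $a$. Apply Proposition 1 with $B=\{a\}$, $B'={\uparrow c}$ and the interval $[0,\log(\kappa|S|\ell)]$. Summed over $a$ and $c$, these stages contribute at most $d\log\ell/K_g+O(1)$.

Otherwise, let $t'$ be a cover of $a$ below $t$ if $t>a$, and let $t'=t\wedge a$ if $t\not\ge a$. In both cases $t\wedge a\le t'\le t$, $t'\ne a$ and $e\not\le t'$. So $e$ separates $t$ from $t'$, and $\pi_n(t')/\pi_n(t)\le\kappa|S|$.

Fix such a triple $a,t,t'$ and condition on $s=a$. No experiment that separates $t$ from $t'$ is below $a$. Hence $\log(\pi_n(t')/\pi_n(t))$ changes only at these experiments, by independent steps distributed as $Y$. Since $E\exp(-Y/2)=\int\sqrt{fg}<1$, the expected number of steps taken from values at most $\log(\kappa|S|)$ is finite. There are finitely many triples, so these stages contribute $O(1)$. ∎
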